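# THE PRIORS FOR WHICH MAXIMUM ENTROPY ON THE MEAN SUPERRESOLVES AT THE PARAMETRIC RATE

Claude

*Autonomous unpublished manuscript*

A finite sum of positive point masses in dimension $q$ is observed through finitely many smooth moments. The noise is at most a fixed fraction of the tolerance $\rho$ used in the reconstruction. Under standard identifiability assumptions, every positive solution has bounded-Lipschitz error $O(\sqrt\rho)$. We ask which priors make the maximum entropy on the mean (MEM) reconstruction attain the parametric rate $\rho$, for every fraction less than one. For a rich enough system of moments, such as trigonometric moments of degree exceeding the number of masses, we give a necessary and sufficient condition on the prior. When $q\ge2$, it forces an atom at zero and a Laplace transform that is not everywhere finite. Among power entropies it selects a narrow window, which contains neither Shannon's entropy nor Burg's. For trigonometric moments on the circle, a narrower window gives the optimal low-noise condition number up to a constant, uniformly over the positions and weights of the masses.

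*Key words and phrases.* Moment problems, maximum entropy on the mean, superresolution, choice of prior.

## 1. Introduction.

### 1.1. *The question.*

Let $\mu$ be a positive measure on a compact set $U$, observed through

$$Y=\Phi\mu+\varepsilon\in\mathbb R^k,\qquad \Phi\mu=\int\phi\,d\mu .$$

Gamboa and Gassiat (1997) attach a convex criterion $J_F$ to each prior law $F$ on $\mathbb R_+$. The MEM reconstruction is a solution $\hat\nu$ of

$$\min\{J_F(\nu):\ \nu\ge0,\ \|\Phi\nu-Y\|\le\rho\}.\tag{1.1}$$

Under their assumptions, $\hat\nu$ is also the limit of the posterior means of discretized measures whose weights are independent with law $F$.

To study superresolution, they single out the priors with $F(\{0\})>0$ and with a finite abscissa of convergence $\alpha$ for the Laplace transform. Their reason is intuitive: a singular measure calls for vanishing weights and for huge weights. Yet the usual superresolution bounds apply to all positive solutions at once, so they cannot favor one prior over another.

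For point sources these bounds have order $\sqrt\rho$, because splitting a source into two pieces at distance $\sqrt\rho$ changes the moments by only $O(\rho)$. A method that knows the number of sources can reach the order $\rho$. We ask: *for which priors does (1.1), which does not know this number, reach it too?*

### 1.2. *The answer.*

Let $\psi$ be the log-Laplace transform of $F$ and, when $\alpha<\infty$, let $\Theta(t)=\psi'(\alpha-t)$. Call $F$ *optimal* if the error is $O(\rho)$ whenever $\|\varepsilon\|\le\kappa\rho$, for each fixed $\kappa<1$. Under the assumptions of Section 2.1, we prove the following.

1. The prior is optimal if and only if $\alpha<\infty$ and $\Theta$ satisfies two integral conditions (Theorem 2.1). No regular variation is assumed.
2. For $q\ge2$, optimality forces both properties chosen by Gamboa and Gassiat. For $q=1$, it forbids the atom at zero (Corollary 2.2).
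3. If $\Theta(t)=ct^{-b}$, the prior is optimal exactly when $q+\frac12\le2b<q+1$. We find the rate for every $b$, using trigonometric moments below the window (Theorem 2.3). In the plane, the criterion $-\int f^r$ is optimal exactly for $\frac15\le r<\frac13$.
4. On the circle, take $s$ sources and trigonometric moments of degree $N>s$. The noise amplification as $\rho\to0$ is within a constant of the best possible, uniformly in $\mu$, exactly when $1-\frac1{2s+2}\le b<1$ (Theorem 2.4).

All these statements concern the limit $\rho\to0$ with $\mu$ fixed.

### 1.3. *Earlier work.*

Bounds valid for all positive solutions are due to Gamboa and Gassiat (1996) and Doukhan and Gamboa (1996). For later forms, see Morgenshtern and Candès (2016) and Eftekhari et al. (2021). Lemma 3.1 is the standard argument of this type, also used by Candès and Fernandez-Granda (2013) and Azaïs, de Castro and Gamboa (2015). Donoho et al. (1992) analyze Shannon's entropy for nearly black objects in a discrete model. Nityananda and Narayan (1982) explain heuristically how the entropy function shapes the reconstructed peaks, and their picture underlies our estimates.

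The closest results known to us concern total variation regularization. Duval and Peyré (2015) obtain an error linear in the noise, and Denoyelle, Duval and Peyré (2017) obtain the right dependence on the separation of a positive cluster. Both need a nondegenerate minimal-norm certificate and a noise that is a *sufficiently small* fraction of the regularization parameter. In return they recover the support, and the second paper gives an explicit range of noise levels. Our optimal priors need no such source condition and tolerate every $\kappa<1$. Total variation minimization does not tolerate every $\kappa<1$ (Remark (iii) below).

Linear rates are also known for procedures that select the number of atoms [Heinrich and Kahn (2018)]. The order of the parametric condition number of a cluster is known as well [Batenkov, Goldman and Yomdin (2021); Liu and Ammari (2022)].

Section 2 contains the assumptions and the results. The proofs are in Section 3.

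## 2. Superresolution rates of the MEM reconstruction.

### 2.1. *Notation and assumptions.*

Let $U$ be a compact subset of $\mathbb R^q$ or of the torus $\mathbb T^q$, and let $P$ be a probability with support $U$. The components of $\phi=(1,\phi_2,\dots,\phi_k)$ are continuous and linearly independent. We identify their span $E$ with Euclidean $\mathbb R^k$, so that $\langle h,\Phi\nu\rangle=\int h\,d\nu$.

The unknown is $\mu=\sum_{j=1}^sa_j\delta_{x_j}$, with $a_j>0$ and distinct interior points $x_j$. Put $S=\{x_1,\dots,x_s\}$ and let $d_S$ be the distance to $S$. Near $S$, we assume that $\phi$ is $C^4$ and that $P$ has a Lebesgue density bounded above and away from zero. The symbol $\asymp$ means equality up to positive constant factors.

**Assumption (H1).** The closed convex hull of the support of $F$ is $\mathbb R_+$. The function $\psi(\tau)=\log\int e^{\tau z}dF(z)$ has abscissa of convergence $\alpha\in(0,\infty]$, and $\psi'(\tau)\to\infty$ as $\tau\uparrow\alpha$.

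Thus $\psi'$ is an increasing bijection from $(-\infty,\alpha)$ onto $(0,\infty)$. Let $\gamma$ be the Legendre transform of $\psi$. For $\nu=fP+\sigma\ge0$ with $\sigma\perp P$, the criterion is

$$J_F(\nu)=\int\gamma(f)\,dP+\alpha\,\sigma(U).$$

**Assumption (H2).** The values and gradients on $S$ of an element of $E$ can be prescribed arbitrarily, and some $p_0\in E$ satisfies $p_0\asymp d_S^2$.

**Assumption (H3).** Some $p_1\in E$ satisfies $p_1(x_1+u)\asymp u_1^4+u_2^2+\dots+u_q^2$ for small $u$, and $p_1\asymp d_S^2$ away from $x_1$.

We speak of *trigonometric moments of degree $N$* when $U=\mathbb T^q$, $P$ is uniform and $\phi$ lists the constant and the sines and cosines with frequencies $|n_1|+\dots+|n_q|\le N$. Put

$$Q_j(x)=\sum_{i=1}^q\bigl(1-\cos(x^i-x_j^i)\bigr).$$

If $N\ge s$, then (H2) holds: take $p_0=\prod_jQ_j$, and interpolate with the products of $\prod_{l\ne j}Q_l$ by $1$ and by $\sin(x^i-x^i_j)$. If $N>s$, then (H3) holds: square the first term of $Q_1$ in $p_0$.

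Let $\|\nu\|_{BL}$ be the supremum of $\int h\,d\nu$ over the $1$-Lipschitz functions with $|h|\le1$. For $0\le\kappa<1$, define

$$\mathcal E_\kappa(\rho)=\sup\{\|\hat\nu-\mu\|_{BL}:\ \|Y-\Phi\mu\|\le\kappa\rho,\ \hat\nu\text{ solves (1.1)}\}.$$

Under (H1) and (H2), $c\rho\le\mathcal E_\kappa(\rho)\le C\sqrt\rho$ for small $\rho$ (Section 3.1). The prior is *optimal* if $\mathcal E_\kappa(\rho)=O(\rho)$ for every $\kappa<1$.

### 2.2. *The characterization theorem.*

**Theorem 2.1.** *Suppose that (H1), (H2) and (H3) hold. Then $F$ is optimal if and only if $\alpha<\infty$ and $\Theta(t)=\psi'(\alpha-t)$ satisfies*

$$\limsup_{\lambda\to\infty}\ \frac1{\Theta(\lambda)}\int_{\Theta(\lambda)}^1r^{q}\,\Theta(\lambda r^2)\,dr<\infty,\tag{C1}$$

$$\lim_{\delta\downarrow0}\ \liminf_{\lambda\to\infty}\ \frac1{\Theta(\lambda)}\int_\delta^1r^{q-1/2}\,\Theta(\lambda r^2)\,dr=\infty.\tag{C2}$$

*Sufficiency does not require (H3).*

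The conditions involve only $F$ and $q$. Near a source, the reconstruction resembles $\Theta(\lambda|x-z|^2)$, over a background of height $\Theta(\lambda)$. Condition (C1) keeps the peak narrow. Condition (C2) keeps it from splitting: a peak that flattens to fourth order in one direction would have a larger second moment than the data allow.

**Corollary 2.2.** *Under (H1)–(H3), an optimal prior has $F(\{0\})>0$ if $q\ge2$, and $F(\{0\})=0$ if $q=1$.*

### 2.3. *Power entropies.*

A *power prior with exponent $b>0$* is one with $\Theta(t)=ct^{-b}$. Every $b$ occurs. The table gives the criterion up to affine terms and a positive factor.

| Exponent | Prior | Criterion |
|---|---|---|
| $b<1$ | exponentially tilted positive stable law of index $1-b$ | $\int f^{1-1/b}dP$ |
| $b=1$ | gamma law | $-\int\log f\,dP$ (Burg) |
| $b>1$ | Poisson sum of gamma variables of shape $b-1$ | $-\int f^{1-1/b}dP$ ($\alpha$-Burg) |

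**Theorem 2.3.** *Assume (H2). Let $F$ be a power prior and put $\chi=2b-q$. For every $\kappa<1$, as $\rho\to0$,*

$$\mathcal E_\kappa(\rho)\asymp\begin{cases}\rho,&\frac12\le\chi<1,\\ \rho\log(1/\rho),&\chi=1,\\ \rho^{1/\chi},&1<\chi<2,\\ (\rho/\log(1/\rho))^{1/2},&\chi=2,\\ \rho^{1/2},&\chi>2.\end{cases}$$

*If $\chi<\frac12$ and the moments are trigonometric of degree $N>s$, then $\mathcal E_\kappa(\rho)\asymp\rho^{1/2}$ for some $\kappa<1$.*

**Remarks.** (i) The worst-case exponent jumps from $\frac12$ to $1$ at $\chi=\frac12$. Burg's entropy misses the optimal rate by a logarithm for $q=1$, and lies below the window for $q\ge2$. Shannon's entropy has $\alpha=\infty$, so it is never optimal under (H2) and (H3).

(ii) Consider trigonometric moments with $q\ge2$ and $\frac12\le\chi<1$. The density $\Theta(w+\alpha)$ in (3.1) below is integrable only if $w+\alpha>0$ everywhere, so $\hat\nu$ has no singular part. By Theorem 2.3 of Gamboa and Gassiat (1997), it is the limit of the discretized posterior means. The parametric rate is thus attained by a limit of Bayes estimators with independent weights.

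(iii) For trigonometric moments of degree $N>s$, minimizing the total mass instead of $J_F$ has worst-case error of order $\sqrt\rho$ for some $\kappa<1$. The proof is at the end of Section 3.4.

### 2.4. *Clustered sources.*

Take trigonometric moments of degree $N\ge s$ on the circle, and put

$$D_j=\prod_{l\ne j}|e^{ix_j}-e^{ix_l}|^{-2},\qquad D(\mu)=\sum_jD_j,\qquad A_\kappa(\mu)=\limsup_{\rho\to0}\frac{\mathcal E_\kappa(\rho)}\rho .$$

For a regular cluster with spacing $\Delta$, we have $D(\mu)\asymp\Delta^{2-2s}$.

**Theorem 2.4.** *Let $F$ be a power prior.*

(a) *For small $\rho$, some positive measure $\mu'$ with $s$ atoms satisfies $\|\Phi\mu'-\Phi\mu\|\le\rho$ and $\|\mu'-\mu\|_{BL}\ge c(N)D(\mu)\rho$.*

(b) *If $1-\frac1{2s+2}\le b<1$, then $A_\kappa(\mu)\le C(N,b,\kappa)\,D(\mu)$ for every $\kappa<1$ and every $\mu$ with $s$ atoms.*

(c) *If $N>s$ and $b$ is outside this interval, then $A_\kappa/D$ is unbounded on the measures with $s$ atoms, for some $\kappa<1$.*

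Part (a) is the known obstruction, in the form that we need. It applies to every estimator, even one that knows $s$. By (b), a single convex program with $1-\frac1{2N+2}\le b<1$ matches it for all $s\le N$.

## 3. Proofs.

### 3.1. *Preliminary estimates.*

Put $\theta(t)=\psi'(-t)$. This function decreases to $0$, and $\Theta(t)=\theta(t-\alpha)$ when $\alpha<\infty$. Solutions of (1.1) exist, because $J_F$ is weakly lower semicontinuous [Rockafellar (1971), Theorem 5].

We recall their form [compare Borwein and Lewis (1993)]. The convex function $z\mapsto\inf\{J_F(\nu):\Phi\nu=z\}$ is finite at some interior point of the constraint ball, since positive continuous densities approximate $\mu$ weakly. The subdifferential sum rule gives an outer normal $w\in E$ to the ball at $\Phi\hat\nu$ such that $\hat\nu$ minimizes $J_F(\nu)+\int w\,d\nu$. Pointwise minimization then yields

$$w\ge-\alpha,\qquad\hat\nu=\theta(w)P+\sigma,\qquad\sigma(\{w\ne-\alpha\})=0,\qquad\Phi\hat\nu=Y+\rho w/\lambda,\tag{3.1}$$

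where $\lambda=\|w\|$. Here $w\ne0$ for small $\rho$, by Lemma 3.1. Conversely, (3.1) implies that $\hat\nu$ solves (1.1).

Let $B_j$ be disjoint closed balls of small radius $r_0$ centered at the $x_j$, and let $M_m=\int d_S^m\,d\hat\nu$.

**Lemma 3.1.** *For small $\rho$ and any $z_j\in B_j$,*

$$M_2+|\hat\nu(B_j)-a_j|\le C\rho,\qquad cM_1\le\|\hat\nu-\mu\|_{BL}\le C(\rho+M_1),$$

$$M_1\le C\rho+C\sum_j\int_{B_j}|x-z_j|\,d\hat\nu .$$

*Proof.* We have $\|\Phi\hat\nu-\Phi\mu\|\le2\rho$. Testing against $p_0$ bounds $M_2$. By (H2), the function $1_{B_j}$ and the coordinates of $(x-x_j)1_{B_j}$ differ from elements of $E$ by $O(d_S^2)$. Hence $\hat\nu(B_j)-a_j$ and $\int_{B_j}(x-x_j)\,d\hat\nu$ are $O(\rho)$.

The comparison with $\|\cdot\|_{BL}$ follows, the lower bound by testing against $d_S$. Finally,

$$\hat\nu(B_j)|z_j-x_j|\le C\rho+\int_{B_j}|x-z_j|\,d\hat\nu,$$

which gives the last claim. □

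In particular, $\mathcal E_\kappa(\rho)\le C\sqrt\rho$ by the Cauchy–Schwarz inequality.

An *admissible sequence* consists of values $\rho\to0$, data with $\|Y-\Phi\mu\|\le\kappa\rho$, and corresponding pairs $(\hat\nu,w)$. To prove a bound on $\mathcal E_\kappa$, it suffices to prove it along a subsequence of each admissible sequence. So we always assume that $w/\lambda\to p$ in $E$.

**Lemma 3.2.** *Along an admissible sequence, $\lambda\to\infty$ and $0\le p\le Cd_S^2$. Moreover,*

$$\int\frac w\lambda\,d(\hat\nu-\mu)\ge(1-\kappa)\rho,\qquad\int p\,d\hat\nu\ge(1-\kappa-o(1))\rho.\tag{3.2}$$

*Proof.* If $\lambda$ stayed bounded along a subsequence, the density of $\hat\nu$ would be bounded below, although $M_2\to0$. If $p$ were negative somewhere, then $w\to-\infty$ on an open set. This contradicts either $w\ge-\alpha$ or the boundedness of the mass. If $p(x_j)>0$, then eventually $\hat\nu\le\theta(0)P$ near $x_j$, although $\hat\nu\to\mu$.

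Thus $p$ is nonnegative and vanishes on $S$, so $p\le Cd_S^2$. The first inequality in (3.2) follows from (3.1), and it implies the second. □

The second inequality gives $\mathcal E_\kappa(\rho)\ge c\rho$.

**Lemma 3.3.** *There is a constant $A$ such that, for $|z-x_j|\le r_0/2$ and $m=1,2$,*

$$M_m\ge c\int_0^{r_0}r^{q+m-1}\,\theta\bigl(w(z)+A\lambda r^2\bigr)\,dr .$$

*Proof.* For $r\le r_0/2$, consider the half-shell

$$\{z+u:\ r/2<|u|\le r,\ \langle\nabla w(z),u\rangle\le0\}.$$

On it, $w\le w(z)+A\lambda r^2$ by Taylor's formula. Its volume is at least $cr^q$, and $d_S\ge c'r$ on at least half of it. Sum over dyadic $r$, using the monotonicity of $\theta$. □

The constants in Lemmas 3.1 and 3.3 do not depend on any choice of subsequence.

### 3.2. *Proof of Theorem 2.1: sufficiency.*

In this subsection $\alpha<\infty$ and $\Theta$ is *doubling*, meaning that $\Theta(t/4)\le C\Theta(t)$ for large $t$. Condition (C1) implies this: restrict its integral to $[\frac14,\frac12]$. Put

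$$y=\Theta(\lambda),\qquad R=\sqrt{(w+\alpha)/\lambda}.$$

Then $R^2\to p$ in $E$, and $\hat\nu=\Theta(\lambda R^2)P+\sigma$ with $\sigma$ carried by $\{R=0\}$. For $m=1,2$ and $0<\delta<\frac14$, set

$$K_m(\delta)=\delta^m+y+\int_\delta^1r^{q+m-1}\Theta(\lambda r^2)\,dr .$$

**Lemma 3.4.** *For $\eta>0$ and $z\in B_j$,*

$$\int_{B_j\cap\{R\ge\eta|x-z|\}}R^m\,d\hat\nu\le C_\eta K_m(\delta).\tag{3.3}$$

*Moreover, $cy\le\rho\le CK_m(\delta)$.*

*Proof.* The sets $\{R\le4\delta\}$ and $\{R>1\}$ contribute $O(\delta^m+y)$ to (3.3). For dyadic $r\in[2\delta,\frac12]$, the part of the domain where $r<R\le2r$ lies in a ball of radius $2r/\eta$. It contributes at most $C_\eta r^{q+m}\Theta(\lambda r^2)$. Summing over $r$ proves (3.3).

By doubling, the density of $\hat\nu$ is at least $cy$ everywhere. Hence $cy\le M_2\le C\rho$.

By (3.2),

$$\int R^2d\hat\nu\ge\int R^2d(\hat\nu-\mu)\ge(1-\kappa-o(1))\rho.$$

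The set $\{R<\eta d_S\}$ contributes at most $\eta^2M_2\le C\eta^2\rho$ to the left side, and this is absorbed for small fixed $\eta$. On the complement, use $R^2\le CR^m$ and (3.3) with $z=x_j$ in each $B_j$. Outside the $B_j$, the density on this complement is at most $C_\eta y$ by doubling. □

**Lemma 3.5.** *If (C2) holds and $\rho\le Cy$, then the Hessian of $p$ is positive definite at each $x_j$.*

*Proof.* Otherwise, rotate coordinates so that $e_1$ is in the kernel of the Hessian at $x_j$, and write $u=(u_1,u')$. Since $p\ge0$, we have $\partial_1^3p(x_j)=0$. Taylor's formula gives $p(x_j+u)\le C(u_1^4+|u'|^2)$.

Fix a small $r_1$. For $r=4^{-i}r_1$, the sets

$$\{x_j+u:\ \sqrt r/2<u_1\le\sqrt r,\ |u'|\le r\}$$

are disjoint and have volume $\asymp r^{q-1/2}$. On each of them $d_S^2\ge r/4$ and, eventually, $R^2\le Cr^2$. By doubling, for each fixed $\delta$ we eventually have

$$M_2\ge c\int_\delta^{r_1}r^{q-1/2}\Theta(\lambda r^2)\,dr,$$

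with $c$ independent of $\delta$. The integral over $[r_1,1]$ is $O(y)$. So (C2) gives $M_2/y\to\infty$, contradicting $M_2\le C\rho\le Cy$. □

When these Hessians are positive definite, decrease $r_0$ and let $z_j$ minimize $R$ on $B_j$. Then $z_j\to x_j$ and

$$R^2(x)\asymp R^2(z_j)+|x-z_j|^2\quad\text{on }B_j.\tag{3.4}$$

Now assume (C1) and (C2). Condition (C1) says that $K_1(y)\le Cy$. Lemma 3.4 therefore gives $\rho\asymp y$, and Lemma 3.5 gives (3.4). Thus $R\ge\eta|x-z_j|$ on all of $B_j$ for some $\eta>0$, and (3.3) yields

$$\int_{B_j}|x-z_j|\,d\hat\nu\le CK_1(y)\le C\rho .$$

Lemma 3.1 completes the proof. □

### 3.3. *Proof of Theorem 2.1: necessity.*

Let $E_0$ be the space of elements of $E$ that vanish on $S$ together with their gradients. The next lemma chooses a noise that forces a prescribed background.

**Lemma 3.6.** *Let $t_n\to\infty$ and $y_n=\theta(t_n)$. Suppose that*

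$$g_n(u):=\theta(t_nu)/y_n\to g(u)\in(0,\infty)\qquad\text{for all }u>0.$$

*Let $p_*\in E_0$ be positive off $S$, with $g$ continuous at $p_*(x)$ for $P$-a.e. $x$. Suppose that $\pi_*=g(p_*)P$ satisfies $\int d_S^2\,d\pi_*<\infty$.*

*Let $\ell$ be either $0$ or the functional $h\mapsto\partial_1^2h(x_1)$, and suppose that $\ell(p_*)=0$. Define $\xi\in E_0$ by*

$$\langle h,\xi\rangle=\int h\,d\pi_*+\ell(h)\qquad(h\in E_0),$$

*and put*

$$\bar p=p_*/\|p_*\|,\qquad T=\|\xi\|^2/\langle\bar p,\xi\rangle,\qquad\kappa=\bigl(1-\langle\bar p,\xi\rangle^2/\|\xi\|^2\bigr)^{1/2}<1 .$$

*If $\mathcal E_\kappa(\rho)=O(\rho)$, then $\ell=0$ and*

$$\limsup_{\rho\to0}\mathcal E_\kappa(\rho)/\rho\ge cT^{-1}\int d_S\,d\pi_*,$$

*where $c$ depends only on $U$.*

*Proof.* Take $\rho=Ty_n$ and $Y=\Phi\mu+y_n(\xi-T\bar p)$, so that $\|Y-\Phi\mu\|=\kappa\rho$. By hypothesis $M_1=O(y_n)$. Along a subsequence, $\hat\nu/y_n$ therefore converges vaguely on $U\setminus S$ to a measure $\pi$.

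For $h\in E_0$, the ratio $h/d_S$ tends to $0$ at $S$, so $\int h\,d\hat\nu/y_n\to\int h\,d\pi$. The last equation of (3.1) gives

$$\int h\,d(\pi-\pi_*)=\ell(h)+T\langle h,p-\bar p\rangle,\qquad h\in E_0.\tag{3.5}$$

Since $\theta$ decreases and $w<0$ on the support of $\sigma$, the measure

$$(w-t_np_*)\bigl(\hat\nu-\theta(t_np_*)P\bigr)$$

is nonpositive. Divide it by $y_n(\lambda+t_n\|p_*\|)$, and assume that $\lambda/(\lambda+t_n\|p_*\|)\to a\in[0,1]$. In the limit,

$$h\,(\pi-\pi_*)\le0\ \text{ on }U\setminus S,\qquad\text{where }h=ap-(1-a)\bar p.$$

For this $h$, the right side of (3.5) equals $a\,\ell(p)+T(1-\langle p,\bar p\rangle)$. Both terms are nonnegative, so $p=\bar p$. Then (3.5) gives $\int p_*\,d(\pi-\pi_*)=0$.

If $a\ne\frac12$, the measure $\pi-\pi_*$ has one sign, and so it vanishes. If $a=\frac12$, then $w/t_n\to p_*$ uniformly. The $g_n$ are monotone, so $g_n(w/t_n)\to g(p_*)$ a.e., boundedly on compact subsets of $U\setminus S$. Again $\pi=\pi_*$.

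Now (3.5) gives $\ell(p_0)=0$, whence $\ell=0$ by (H2). The last claim follows from $\liminf M_1/y_n\ge\int d_S\,d\pi$. □

Suppose from now on that $F$ is optimal.

**Step 1: a basic inequality.** Take $Y=\Phi\mu$, and choose one pair $(\hat\nu,w)$ for each small $\rho$. We claim that, for some $c_1>0$,

$$\theta(c_1\lambda)\ge c_1\rho\quad\text{for all small }\rho.$$

Indeed, along any sequence as in Lemma 3.2,

$$\int_{\{p\le\eta\}}p\,d\hat\nu\le C\sqrt\eta\,M_1\le C\sqrt\eta\,\rho .$$

By (3.2), $\hat\nu(\{p>\eta\})\ge c\rho$ for some fixed $\eta>0$. Eventually $w\ge\eta\lambda/2$ on this set, so $\theta(\eta\lambda/2)\ge c\rho$. The claim follows by the subsequence principle.

Parametrize by $\rho=\theta(t)/c_1$, with $t$ large. Then $\lambda\le t/c_1$. Since $M_1\le C\rho$, a ball $B(x_1,C'\rho)$ has $\hat\nu$-mass at least $a_1/2$. Let $-\tau(t)$ be the minimum of $w$ on this closed ball. With the convention $\psi'(\alpha)=\infty$,

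$$\psi'(\tau(t))\ge c_2\,\theta(t)^{-q}.\tag{3.6}$$

In particular, $\tau(t)\to\alpha$. Apply Lemma 3.3 at the minimizing point, enlarge $A$ and rescale $r$. This gives

$$\int_0^1r^q\,\psi'\bigl(\tau(t)-tr^2\bigr)\,dr\le C\theta(t).\tag{3.7}$$

As $\tau(t)\ge0$, restricting to $r\le\frac12$ shows that $\theta$ is doubling.

**Step 2: condition (C2) holds with $\theta$ in place of $\Theta$.** Otherwise there are $t_n\to\infty$ such that $\int_{1/n}^1r^{q-1/2}g_n(r^2)\,dr$ is bounded. By doubling and Helly's theorem, we may assume that $g_n\to g$, with $g$ positive, finite and nonincreasing. Fatou's lemma gives

$$\int_0^1r^{q-1/2}g(r^2)\,dr<\infty.$$

Take for $p_*$ a positive multiple of the function $p_1$ of (H3). Choose the multiple so that no atom of the law of $p_*$ under $P$ is a discontinuity of $g$. Only countably many multiples are excluded.

For small $r$, the set $\{r^2<p_*\le4r^2\}$ has measure $O(r^{q-1/2})$, and $d_S^2\le Cr$ on it. Hence $\int d_S^2\,g(p_*)\,dP<\infty$. Lemma 3.6, with $\ell(h)=\partial_1^2h(x_1)$, contradicts optimality.

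**Step 3: decay of $\theta$.** Let $b_0=q/2+1/8$ and $G(t)=t^{b_0}\theta(t)$. Note that $\int_0^1r^{q-1/2-2b_0}dr=4$. By Step 2, there is $\delta>0$ such that

$$\int_\delta^1r^{q-1/2}\theta(tr^2)\,dr>4\theta(t)\quad\text{for large }t.$$

So $G$ exceeds $G(t)$ somewhere on $[\delta^2t,t]$. For large $t$ and $L\ge1$, the maximum of $G$ on $[t,Lt]$ must therefore be attained in $[t,t/\delta^2]$. Consequently

$$\theta(Lt)\le CL^{-b_0}\theta(t).\tag{3.8}$$

**Step 4: $\alpha<\infty$ and (C1).** Put $m(t)=t\theta(t)^2$. Restrict (3.7) to $r\le K\theta(t)$. For a large fixed $K$, doubling and (3.6) give

$$\psi'\bigl(\tau(t)-K^2m(t)\bigr)\le CK^{-q-1}\theta(t)^{-q}\le c_2\theta(t/2)^{-q}\le\psi'(\tau(t/2)).$$

Thus $\tau(t)-\tau(t/2)\le K^2m(t)$. By (3.8), $m(2^it)\le C2^{-i/4}m(t)$. Summing along the points $2^it$, we obtain

$$\alpha-\tau(t)\le K_1^2\,m(t)$$

for some constant $K_1$. In particular, $\alpha<\infty$. By doubling, $\Theta\asymp\theta$ at infinity, so Step 2 gives (C2).

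For $r\ge K_1\theta(t)$, we have $\tau(t)-tr^2\ge\alpha-2tr^2$. Then (3.7) yields

$$\int_{K_1\theta(t)}^1r^q\,\Theta(2tr^2)\,dr\le C\theta(t).$$

Set $t=L\lambda$ and substitute $u=r\sqrt{2L}$. By (3.8), the new lower limit $K_1\sqrt{2L}\,\theta(L\lambda)$ is at most $\Theta(\lambda)$ for a large fixed $L$. This proves (C1). □

*Proof of Corollary 2.2.* We have $\int_0^\infty\theta=-\psi(-\infty)=-\log F(\{0\})$. If $q\ge2$, then $b_0>1$, and the integral is finite by (3.8). If $q=1$, then (3.7) gives $\int_0^t\theta\le Ct\theta(t)$. Hence $\theta(t)\ge c/t$, and the integral diverges. □

### 3.4. *Proof of Theorem 2.3.*

For a power prior, (C1) means $\chi<1$ and (C2) means $\chi\ge\frac12$. This settles the first line. The density of $\hat\nu$ is now $yR^{-2b}$.

**Case 1: $\chi\ge1$.** Put $\delta=y^{1/\chi}$ and

$$I_m=y\int_\delta^1r^{m-1-\chi}dr\asymp K_m(\delta).$$

Lemma 3.4 gives $cy\le\rho\le CI_2$. By Lemma 3.3,

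$$M_m\ge cI_m\quad\text{if }R(z)\le C\delta\text{ for some }z\text{ with }|z-x_j|\le r_0/2.\tag{3.9}$$

Suppose that $\chi>2$. Then $\rho\le C\delta^2$. Either (3.9) applies, or the density is at most $\delta^{-q}$ on $B(x_j,\delta)$. In both cases $M_1\ge c\delta\ge c\sqrt\rho$, as required.

Suppose that $1\le\chi\le2$. We first show that the Hessians of $p$ on $S$ are positive definite. If $\chi<2$, then $I_2\asymp y$, and Lemma 3.5 applies.

If $\chi=2$, then $y=\delta^2$ and $M_2\le C\rho\le Cy\log(1/\delta)$. A ball $B(x_j,C\sqrt\rho)$ has mass at least $a_j/2$, so it contains a point $z$ with $R(z)\le C\sqrt\rho\le\delta^{3/4}$. Suppose that $e_1$ is in the kernel of the Hessian at $x_j$, and fix $\eta\in(0,1)$. Consider the vectors $u$ with

$$|u'|\le\eta|u_1|,\qquad\delta^{1/2}\le|u|\le\delta^{1/4},\qquad\langle\nabla R^2(z),u\rangle\le0 .$$

For these, eventually $R^2(z+u)\le C\eta^2|u|^2$ and $d_S(z+u)\ge|u|/2$. Integration gives $M_2\ge c\eta^{-3}y\log(1/\delta)$, a contradiction for small $\eta$.

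Thus (3.4) holds. Since $2b>q$, integrability forces $R(z_j)>0$, so there is no singular part in $B_j$. The mass of $B_j$ is then $\asymp yR(z_j)^{-\chi}$, whence $R(z_j)\asymp\delta$. By (3.9), (3.4) and Lemma 3.1,

$$\rho\asymp I_2,\qquad\|\hat\nu-\mu\|_{BL}\asymp I_1 .$$

Evaluating these two integrals gives the stated rates.

**Case 2: $\chi<\frac12$.** We construct a solution in which a source is split. Translate so that $x_1=0$, and let $y>0$ be small. Keep $Q_2,\dots,Q_s$ as in Section 2.1, but set

$$Q_1(x)=(\cos x^1-\cos\sqrt y)^2+\sum_{i\ge2}(1-\cos x^i).$$

Its zeros are $\pm\sqrt y\,e_1$. Uniformly in $y$, we have $P(Q_j\le r^2)\le Cr^{q-1/2}$ for every $j$. Summing over dyadic levels and using $\chi<\frac12$ gives

$$\int Q_j^{1/2-b}dP\le C,\qquad\int(Q_j+\delta)^{-b}dP=o(\delta^{-1/2})\quad(\delta\to0),\tag{3.10}$$

again uniformly in $y$.

Let $\delta_j$ be the least $\delta\ge0$ for which

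$$y\int_{B_j}(Q_j+\delta)^{-b}\prod_{l\ne j}Q_l^{-b}\,dP\le a_j .$$

By (3.10), $\delta_j=O(y^2)$. The inequality can be strict only if $\delta_j=0$. In that case, distribute the missing mass equally on the zeros of $Q_j$. Call the sum of these atoms $\sigma$, and set

$$\tilde p=\prod_j(Q_j+\delta_j)\in E,\qquad\nu=y\tilde p^{-b}P+\sigma .$$

Then $\nu(B_j)=a_j+O(y^2)$. On $B_j$ we have $d_S^2\le C(y+\sqrt{Q_j})$, so (3.10) gives $\int d_S^2\,d\nu=O(y)$. Each $Q_j$ is even about $x_j$, and the other factors are smooth and bounded below on $B_j$. Hence $\int_{B_j}(x-x_j)\,d\nu=O(y)$. By Taylor's formula,

$$\|\Phi\nu-\Phi\mu\|\le Cy,\qquad\int\tilde p\,d(\nu-\mu)=y\int\tilde p^{1-b}dP-O(y^2)\ge cy .$$

Put $w=\Theta^{-1}(y)\tilde p-\alpha$, $\rho=Ty$ and $Y=\Phi\nu-\rho w/\|w\|$. Then (3.1) holds, so $\nu$ solves (1.1). The direction of $w$ differs from that of $\tilde p$ by $o(1)$, and so

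$$\|Y-\Phi\mu\|^2\le y^2(T^2-2cT+C^2).$$

For a large fixed $T$, this is at most $\kappa^2\rho^2$ with $\kappa<1$.

On $B(0,\sqrt y/2)$ we have $Q_1\ge cy^2$. By (3.10), this ball has $\nu$-mass $o(1)$. Therefore $\int d_S\,d\nu\ge c\sqrt y\ge c\sqrt\rho$. □

*Proof of Remark (iii).* With the same $Q_j$, take

$$\nu=(1-y)\Bigl(\tfrac{a_1}2(\delta_{\sqrt ye_1}+\delta_{-\sqrt ye_1})+\sum_{j\ge2}a_j\delta_{x_j}\Bigr),\qquad w=\prod_jQ_j-1 .$$

Then $\nu$ minimizes $\nu'\mapsto\nu'(U)+\int w\,d\nu'$ over positive measures. Also $\|\Phi\nu-\Phi\mu\|\le Cy$ and $\int w\,d(\nu-\mu)\ge cy$. The same choice of $\rho$ and $Y$ makes $\nu$ a solution of least mass, and its error is at least $c\sqrt\rho$. □

### 3.5. *Proof of Theorem 2.4.*

Here $c$ and $C$ depend only on $N$, $b$ and $\kappa$. Constants that also depend on $\mu$ carry a subscript.

Put $p_0=\prod_j|e^{ix}-e^{ix_j}|^2$. Every $h\in E_0$ factors as $p_0\tilde h$, with $\tilde h$ a trigonometric polynomial of degree at most $N-s$. By compactness of the set of possible $p_0$, we have $\sup|\tilde h|\le C\|h\|$.

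Rotate the circle so that $S$ is at distance at least $\pi/s$ from $\pi$. Set $u=\tan(x/2)$, and let $u_1<\dots<u_s$ be the images of the sources. They lie in an interval $[-A,A]$ with $A=A(N)$.

For a function $h$ on the circle, write $h^*(u)=(1+u^2)^sh(x)$. The polynomials $h^*$ of degree at most $2s$ correspond to the trigonometric polynomials $h$ of degree at most $s$. Let $\omega(u)=\prod_j(u-u_j)^2\asymp p_0^*(u)$, and expand

$$\frac1{\omega(u)}=\sum_j\Bigl(\frac{D_j'}{(u-u_j)^2}+\frac{\beta_j}{u-u_j}\Bigr),\qquad D_j'\asymp D_j,\quad\sum_j\beta_j=0.\tag{3.11}$$

*Proof of (a).* For $h\in E$, the sum

$$\sum_j\bigl(D_j'(h^*)'(u_j)+\beta_jh^*(u_j)\bigr)$$

is the divided difference of $h^*$ at the doubled nodes, so it is bounded by $C\|h\|$. It has the form $\sum_j(\tilde D_jh'(x_j)+\tilde\beta_jh(x_j))$, with $\tilde D_j\asymp D_j$. Define

$$\mu'=\sum_j(a_j+t\tilde\beta_j)\,\delta_{x_j+t\tilde D_j/a_j}.$$

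Then $\|\Phi\mu'-\Phi\mu\|\le Ct+o(t)$ and $\int d_S\,d\mu'=t\sum_j\tilde D_j+o(t)$. Take $t=c\rho$. □

*Proof of (b).* **Step 1: interpolation.** Define $k_j\in E$ by $k_j^*=\omega/(u-u_j)$. We claim that

$$\|\hat\nu-\mu\|_{BL}\le CD(\mu)\Bigl(\rho+\sum_j\int|k_j|\,d\hat\nu\Bigr).\tag{3.12}$$

Let $h$ be $1$-Lipschitz with $|h|\le1$. Define $H\in E$ by

$$H^*=\omega\sum_jh^*(u_j)\Bigl(\frac{D_j'}{(u-u_j)^2}+\frac{\beta_j}{u-u_j}\Bigr).$$

Write $h^*[u,v]$ for the difference quotient. Then

$$\frac{h^*-H^*}\omega=\sum_jh^*[u,u_j]\Bigl(\frac{D_j'}{u-u_j}+\beta_j\Bigr).$$

On $\mathcal J=[-A-1,A+1]$ these quotients are bounded, and

$$|h^*[u,u_j]-h^*[u,u_{j+1}]|\le C\,\frac{u_{j+1}-u_j}{|u-u_j|}.$$

The partial sum $\beta_1+\dots+\beta_j$ is the integral of $1/(2\pi i\omega)$ along the vertical line through $(u_j+u_{j+1})/2$. On that line, $|\omega(z)|\ge4^{1-s}|z-u_j|^2/D_j'$. Hence

$$|\beta_1+\dots+\beta_j|\le\frac{4^{s-1}D_j'}{u_{j+1}-u_j}.$$

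Summation by parts now gives $|h^*-H^*|\le CD(\mu)\sum_j|k_j^*|$ on $\mathcal J$. In particular, $\|H\|\le CD(\mu)$. Since $p_0\ge c$ outside $\mathcal J$, we have on the whole circle

$$|h-H|\le CD(\mu)\Bigl(p_0+\sum_j|k_j|\Bigr).$$

Together with $\int p_0\,d\hat\nu\le C\rho$, this proves (3.12).

**Step 2: a uniform bound on the background.** Consider an admissible sequence. The density of $\hat\nu$ is at least $cy$, so $y\le C\rho$. Since $b<1$, (3.2) gives

$$(1-\kappa-o(1))\rho\le\int R^2d\hat\nu=y\int R^{2-2b}dP\le Cy .$$

Write $p=p_0\tilde p$. Fatou's lemma, applied to $\int p_0\,d\hat\nu\le Cy$, gives

$$\int p_0^{1-b}\tilde p^{-b}\,dP\le C.\tag{3.13}$$

We claim that $\tilde p\ge c$. Otherwise, compactness yields a limit of pairs $(p_0,\tilde p)$, with varying $\mu$, for which $\tilde p$ has a zero $x_*$. By Fatou's lemma this limit still satisfies (3.13). Near $x_*$, its integrand is at least a constant times $|x-x_*|^{2s(1-b)-2b}$. The exponent is at most $-1$ because $b\ge1-\frac1{2s+2}$, which is a contradiction.

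In particular, (3.4) holds, with constants depending on $\mu$.

**Step 3: the integrals of $|k_j|$.** The function $k_j$ changes sign at $x_j$. Let $k_j^\circ$ be its positive or its negative part, whichever vanishes near $x_j$ on the side containing $z_j$. As $k_j=0$ on $S$,

$$\int|k_j|\,d\hat\nu\le\Bigl|\int k_j\,d\hat\nu\Bigr|+2\int k_j^\circ\,d\hat\nu\le C\rho+2\int k_j^\circ\,d\hat\nu .$$

Fix a small $r$, and split the last integral into three parts.

- Within distance $r$ of $x_j$, we have $|x-z_j|\ge|x-x_j|$ wherever $k_j^\circ>0$. By (3.4), the contribution is at most $C_\mu\rho r^{2-2b}$.
- Within distance $r$ of another source, $|k_j|\le C_\mu d_S^2$. The contribution is at most $C_\mu rM_1\le C_\mu r\rho$, by Theorem 2.1.
- Elsewhere $R^{-2b}\to p^{-b}\le Cp_0^{-b}$ uniformly, and $|k_j|\le Cp_0/d_S$.

Let $\rho\to0$ and then $r\to0$. Since $p_0\le Cd_S^2$ and $b<1$,

$$\limsup\frac1\rho\int k_j^\circ\,d\hat\nu\le C\int\frac{p_0^{1-b}}{d_S}\,dP\le C\int d_S^{1-2b}\,dP\le C .$$

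With (3.12), this proves (b). □

*Proof of (c).* If $b<\frac34$ or $b\ge1$, Theorem 2.3 gives $A_\kappa(\mu)=\infty$ for some $\kappa<1$. Suppose then that $\frac34\le b<1-\frac1{2s+2}$.

Take $x_j=j\Delta$ with $\Delta$ small, and put

$$p_*=p_0\cdot(|e^{ix}-1|^2+\delta)\in E,\qquad\pi_*=p_*^{-b}P.$$

Since $2b\ge1$, we can choose $\delta\in(0,1)$ so that

$$\int_{|x|\le\Delta/2}p_0\,d\pi_*=1 .$$

For $|x|\ge\Delta/2$ we have $p_0\le C|x|^{2s}$. As $2s(1-b)-2b>-1$, it follows that $\int p_0\,d\pi_*\le C$, uniformly in $\Delta$.

Apply Lemma 3.6 with $g(u)=u^{-b}$ and $\ell=0$. Its hypothesis $\mathcal E_\kappa(\rho)=O(\rho)$ holds by Theorem 2.1. We have

$$\|\xi\|\le C\int p_0\,d\pi_*\le C,\qquad\langle\bar p,\xi\rangle\ge c\int p_*^{1-b}\,dP\ge c.$$

So $T\le C$, and $\kappa\le\kappa_0$ for some $\kappa_0<1$ independent of $\Delta$. On $\{|x|\le\Delta/2\}$ we have $d_S/p_0\ge c\Delta^{1-2s}$. Hence

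$$A_{\kappa_0}(\mu)\ge c\int d_S\,d\pi_*\ge c\Delta^{1-2s}\ge cD(\mu)/\Delta .$$

Letting $\Delta\to0$ completes the proof. □
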